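# A Sharp Threshold for Off-Policy Advantage Evaluation without Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy improvement uses the advantage function rather than the value function. We ask how much easier the advantage function is to evaluate off-policy. The data are one trajectory of length $N$, importance sampling ratios lie in $[1-s,1+s]$, and state values lie in $[-1,1]$. We assume no state coverage, mixing or realizability. For long horizons, the minimax root excess risk for state values is $N^{-(1-\gamma)/D_s}+o(1)$, where $D_s\approx s^2/2$ is explicit. Hence nothing can be learned about them until $N$ is exponential in the horizon. For advantages, the same quantity is multiplied by $2s/\varpi$, where $\varpi=3.14159\ldots$, up to a factor that tends to one as $s\to0$. This gives a sharp threshold. Any accuracy above it is attainable with polynomially many samples, independently of the horizon. Any accuracy below it takes exponentially many. We also show that fitted gap-increasing policy evaluation, which can diverge off-policy, has an error floor of order $s$ once its gap coefficient is set slightly above one.

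## 1 INTRODUCTION

Many Reinforcement Learning (RL) algorithms evaluate a target policy with data from a slightly different behavior policy. Over a long horizon, even a slight difference is harmful. The two policies may reach different states, and products of importance sampling ratios grow exponentially. Existing guarantees therefore pay this exponential price or assume that the data cover what the target policy would visit.

Kozuno et al. (2019) proposed the off-policy algorithm GRAPE and judged it by its error in the advantage function $A^\pi$, since that is what policy improvement needs. Their analysis takes the update errors as given and bounds the advantage error through the error in $Q^\pi$. It leaves open whether the change of criterion matters statistically. Can advantages be learned from off-policy data when values cannot?

We show that they can, and we locate the accuracy at which this stops being true. Let $H=1/(1-\gamma)$, and let the importance sampling ratios differ from one by at most $s$. Since $\pi$ denotes a policy, we write $\varpi=3.14159\ldots$ for the circle constant. Our results are as follows.

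- For every $s>0$, no estimator of state values beats the trivial one in the worst case unless $N$ is exponential in $H$ (Theorem 1).
- Advantages can be learned to any accuracy $\varepsilon$ above $(1+o(1))\,2s/\varpi$ with $O(\varepsilon^{-4}\log|\mathcal F|)$ samples, where $\mathcal F$ is an arbitrary function class. The bound does not depend on the horizon or the number of states (Theorem 2).
- Below $(1-o(1))\,2s/\varpi$, exponentially many samples are necessary. The required $\log N$ is approximately $(s^2H/2)\log\big(2s/(\varpi\varepsilon)\big)$, and this amount also suffices (Theorem 4).

Here $o(1)$ refers to $s\to0$. In Section 5 we return to GRAPE and show how it can attain an error floor of the same order.

## 2 PRELIMINARIES

We consider Markov Decision Processes (MDPs) with finite sets of states $\mathcal X$, actions $\mathcal A$ and rewards $\mathcal R\subset[-r_{max},r_{max}]$, where $r_{max}\ge1$. The sizes of these sets never enter our bounds. For a discount factor $\gamma\in[0,1)$ and a target policy $\pi$, the functions $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ have their usual meanings. We write $(\pi Q)(x)=\sum_a\pi(a|x)Q(x,a)$.

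An MDP is *admissible* if $\|V^\pi\|_\infty\le1$. In that case $\|Q^\pi\|_\infty\le Q_{max}:=1+r_{max}$.

**Remark 1.** The bound on $V^\pi$ only fixes the unit. Suppose that $\|V^\pi-V_0\|_\infty\le B$ for a known function $V_0$, such as an earlier critic. Replacing $r_t$ by $(r_t+\gamma V_0(x_{t+1})-V_0(x_t))/B$ gives an admissible MDP, with a new $r_{max}$, whose advantage function is $A^\pi/B$. All thresholds below are then multiplied by $B$.

### 2.1 EVALUATION ALONG ONE TRAJECTORY

Let $h_t=(x_0,a_0,r_0,\ldots,x_t)$. Actions are drawn from a known behavior policy $\mu(\cdot|h_t)$, which may depend on the whole history. For some $s\in(0,1)$, we assume that

$$|\pi(a|x_t)-\mu(a|h_t)|\le s\,\mu(a|h_t)\qquad\text{for all }a,h_t.\tag{1}$$

Thus $\rho_t:=\pi(a_t|x_t)/\mu(a_t|h_t)\in[1-s,1+s]$. Since $\rho\log\rho$ is convex, (1) implies

$$\mathrm{KL}\big(\pi(\cdot|x_t)\,\|\,\mu(\cdot|h_t)\big)\le D_s:=\tfrac12\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big].$$

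Note that $D_s=s^2/2+O(s^4)$.

At time $t$, an estimator sees $h_t$ and predicts the advantages $\widehat A_t(\cdot)$ at the current state. Its risk is

$$L(\widehat A):=\frac1N\sum_{t=0}^{N-1}\mathbb E\big(\widehat A_t(a_t)-A^\pi(x_t,a_t)\big)^2 .$$

We compare it with a class $\mathcal F$ of at most $2^d$ functions on $\mathcal X\times\mathcal A$, where $d\ge1$ is an integer. A function $f$ is regarded as the estimator $\widehat A_t=f(x_t,\cdot)$. An infinite class can be replaced by a finite cover.

### 2.2 MINIMAX ERRORS

A *problem* is a tuple $(\mathcal X,\mathcal A,\mathcal R,\pi,\mu,\mathcal F)$ as above. The estimator knows the problem, $\gamma$ and $N$, but not the MDP. Define $\mathcal E_A\ge0$ by

$$\mathcal E_A^2:=\sup_{\text{problems}}\ \inf_{\widehat A}\ \sup_{\text{admissible MDPs}}\Big[L(\widehat A)-\min_{f\in\mathcal F}L(f)\Big].$$

Define $\mathcal E_V$ in the same way for predicting $V^\pi(x_t)$, with $\mathcal F$ a class of functions on $\mathcal X$. Predicting zero shows that $\mathcal E_V\le1$.

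By the *long-horizon limit at rate $\ell$*, we mean that $s,d,r_{max}$ are fixed while

$$N\to\infty,\qquad H\to\infty,\qquad \frac{\log N}{H}\to\ell\in[0,\infty).$$

The case $\ell=0$ covers sample sizes that are subexponential in $H$.

## 3 SLOW LEARNING OF STATE VALUES

We begin with the benchmark against which advantages will be compared. The appendices contain all proofs.

**Theorem 1.** *For every $s\in(0,1)$, in the long-horizon limit at rate $\ell$,*

$$\mathcal E_V\to e^{-\ell/D_s}.$$

Intuitively, $N$ samples reveal what $\pi$ does for about $(\log N)/D_s$ steps. Whatever happens later is unknown, and only discounting limits its effect. For subexponential $N$, the estimator that ignores the data is asymptotically minimax, however small $s$ is.

## 4 THE THRESHOLD FOR ADVANTAGES

Let

$$\beta:=\frac1{1-\sqrt s},\qquad \varepsilon_+:=\frac{2s}{\varpi}\,\beta .$$

### 4.1 ABOVE THE THRESHOLD

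Advantages in an admissible MDP can be of order one. Nevertheless, they can be learned down to $\varepsilon_+$ at a rate that does not involve $\gamma$.

**Theorem 2.** *For all $s,\xi\in(0,1)$, $\gamma\in[0,1)$ and $N\ge1$,*

$$\mathcal E_A^2\le\Big(\frac{\varepsilon_+}{1-\xi}\Big)^2+\frac{13\,\beta\,Q_{max}^2}{\xi^2}\sqrt{\frac dN}.$$

Given $\varepsilon>\varepsilon_+$, put $\Delta=1-\varepsilon_+/\varepsilon$ and $\xi=\Delta/2$. The first term is then at most $(1-\Delta/2)\varepsilon^2$. Hence $\mathcal E_A\le\varepsilon$ is reached with

$$N=O\Big(\frac{\beta^2Q_{max}^4}{\Delta^6}\cdot\frac{d}{\varepsilon^4}\Big).$$

The factor $d/\varepsilon^4$ cannot be improved uniformly in the horizon.

**Proposition 3.** *If $N\ge d$ and $H\ge9\sqrt{N/d}$, then $\mathcal E_A^2\ge\frac1{600}\sqrt{d/N}$.*

**Remark 2.** Theorem 2 does not assume $A^\pi\in\mathcal F$, and the approximation error enters the risk with coefficient one. No class for $V^\pi$ or for density ratios is needed. The trajectory need not visit any state twice.

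### 4.2 BELOW THE THRESHOLD

The next theorem is our main result. It shows that the first term in Theorem 2 is necessary, with its leading constant, and determines how fast more data remove it.

**Theorem 4.** *For every $s\in(0,1)$, in the long-horizon limit at rate $\ell$,*

$$\limsup\mathcal E_A\le\varepsilon_+\,e^{-\ell/D_s}.$$

*There are absolute constants $s_0,C_0>0$ such that, for $s\le s_0$,*

$$\liminf\mathcal E_A\ge\varepsilon_-\,e^{-\ell/D_s},\qquad\text{where }\ \varepsilon_-:=\frac{2s}{\varpi}(1-C_0s)>0.$$

Consequently, for $\varepsilon<\varepsilon_-$, the smallest sample size $N(\varepsilon)$ from which on $\mathcal E_A\le\varepsilon$ satisfies

$$\Big(\frac{\varepsilon_-}{\varepsilon}\Big)^{(1-o(1))D_sH}\le N(\varepsilon)\le\Big(\frac{\varepsilon_+}{\varepsilon}\Big)^{(1+o(1))D_sH}\qquad(H\to\infty).$$

Since $\varepsilon_+/\varepsilon_-=1+O(\sqrt s)$, the sample complexity passes from horizon-free to exponential within a window of vanishing relative width. Together with Theorem 1, the result also quantifies the benefit of evaluating advantages. At every rate $\ell$, their minimax error is smaller than that of state values by the factor $(1+O(\sqrt s))\,2s/\varpi$.

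**Remark 3.** The lower bounds in Theorems 1 and 4 hold under conditions that favor the estimator. The MDP is deterministic and known up to one sign, $\mathcal F$ contains the true function, and the estimator may see the whole trajectory in advance. Rewards are bounded by $1-\gamma$, so the bounds also apply when $\|V^\pi\|_\infty\le1$ comes from the usual scaling of rewards.

### 4.3 ORIGIN OF THE CONSTANT

We first give an informal explanation, which the proofs do not rely on. Consider the part $e$ of the value function that the data cannot determine. For $\gamma\approx1$, it obeys a Bellman equation without rewards. Thus $e(x_t)$ is a martingale under $\pi$, and undetermined advantages contribute to its increments.

If those advantages have size $\varepsilon$, the martingale accumulates quadratic variation $N\varepsilon^2$ while staying in $[-1,1]$. For Brownian motion, this has probability about $\exp(-\varpi^2N\varepsilon^2/8)$. An event that is typical under $\mu$, on the other hand, has probability at least about $\exp(-Ns^2/2)$ under $\pi$. Comparing exponents gives $\varepsilon\le2s/\varpi$.

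The following inequality makes the comparison rigorous. It holds in every dimension, which lets us treat all candidates in $\mathcal F$ at once without loss in the constant.

**Lemma 5.** *Let $\theta\in(0,\varpi/2)$, $R>0$ and $\Gamma:=\beta/\cos^2\theta$. There is a convex function $U$ on $[0,\infty)$, with $U(0)=0$ and $0\le U'(z)\le2\Gamma z$, that has the following property. Let $\pi,\mu$ be distributions on $\mathcal A$ with $|\pi-\mu|\le s\mu$. Let $e$ and $(u_a)_{a\in\mathcal A}$ be vectors in a Euclidean space with $\sum_a\pi(a)u_a=0$. Then*

$$\sum_a\mu(a)|u_a|^2\le\sum_a\mu(a)U(|e+u_a|)-U(|e|)+\Big(\frac{s\beta R}{\theta}\Big)^2+\Gamma^2|e|^2\,\mathbf 1\{|e|>R\}.$$

We apply the lemma under an arbitrary prior on MDPs. The vectors $e$ and $u_a$ then describe posterior uncertainty about values and advantages, and the terms in $U$ telescope up to an error controlled by the information gained.

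## 5 GAP-INCREASING EVALUATION WITH $\alpha>1$

The estimator behind Theorem 2 comes from a minimax theorem and is not practical. In the error propagation model of Kozuno et al. (2019), however, a simple algorithm has a floor of the same order.

Let $\mu$ be a stationary policy satisfying (1). Let $\nu$ be a stationary state distribution under $\mu$, with $\nu(x)\mu(a|x)>0$ for all $x,a$. Put $\|Q\|_\nu^2=\sum_{x,a}\nu(x)\mu(a|x)Q(x,a)^2$, and let $\Pi$ be the projection in this norm onto a nonempty closed convex class $\mathcal C$. We consider one-step GRAPE with a fitted Bellman term:

$$\Psi_1=\Pi T^\pi\Psi_0+n_0,\qquad\Psi_{k+1}=\Pi T^\pi\Psi_k+\alpha\Phi_k+n_k,\qquad\Phi_k:=\Psi_k-\pi\Psi_k .$$

Here $T^\pi$ is the Bellman operator. The noise $n_k$ has mean zero given the past, and $\mathbb E\|n_k\|_\nu^2\le\sigma^2$. The output is $\Phi_K/\Sigma_K$, where $\Sigma_K=\sum_{k<K}\alpha^k$.

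The usual range for $\alpha$ is $[0,1]$, and every such choice can fail. Take one state, zero rewards, no noise, actions $a=\pm1$, uniform $\mu$ and $\pi(a)=(1+sa)/2$. Let $\mathcal C$ be spanned by $\Psi_0=1+sa/2$. Then $\Pi T^\pi\Psi_{k-1}=g^k\Psi_0$ with

$$g=\gamma\,\frac{1+s^2/2}{1+s^2/4}.$$

For $\gamma$ near one we have $g>1$, and the output grows at least like $g^K/K$. A slightly larger $\alpha$ prevents this in every MDP.

**Theorem 6.** *Let $s^2<1/2$ and $\alpha=1/(1-2s^2)$. For every $\gamma$, $\mathcal C$ and $K\ge1$,*

$$\mathbb E\Big\|A^\pi-\frac{\Phi_K}{\Sigma_K}\Big\|_\nu^2\le\Big(4s^2+\frac2K\Big)\|V^\pi-\pi\Psi_0\|_\nu^2+2\|Q^\pi-\Pi Q^\pi\|_\nu^2+2\sigma^2 .$$

A coefficient above one acts as a soft stopping rule, since it discounts iterates beyond roughly the first $s^{-2}$. Neither the approximation error nor the noise is amplified by the horizon.

**Remark 4.** Theorem 6 uses population projections and a class for $Q^\pi$, so it is not a sample complexity bound in the setting of Section 2.

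## 6 RELATED RESEARCH

Gap-increasing operators go back to Baird (1999) and were developed by Azar et al. (2012) and Bellemare et al. (2016). Kozuno et al. (2019) combined them with Retrace (Munos et al., 2016). We take from that paper the advantage criterion and the representation of $\Phi_K$ as a weighted sum of iterates.

The closest results on the statistical benefit of advantages are on-policy. Ollivier (2018) identified the Dirichlet seminorm of a value error with an advantage error. Liu and Olshevsky (2021) proved an $O(N^{-1/2})$ bound on its square for linear temporal difference learning. Their bound is stable as $\gamma\to1$ but involves a mixing time. Cheikhi and Russo (2023) bounded asymptotic tabular advantage errors by a trajectory crossing time. Pan et al. (2022) regress returns directly on centered functions, and Pan and Schölkopf (2024) extend this method to off-policy data. To our knowledge, no earlier work gives a horizon-free off-policy guarantee for advantages without coverage, or identifies a threshold for one.

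Exponential lower bounds for off-policy evaluation of values are well known (Li et al., 2015; Wang et al., 2021). Amortila et al. (2026) give a recent account of coverage conditions that avoid them with linear features. Theorem 1 is in the spirit of Chatterjee and Diaconis (2018), who showed that importance sampling needs a sample size exponential in the KL divergence. Rowland et al. (2020) study trade-offs between bias, variance and contraction for off-policy operators.

Our proofs borrow several ideas. Combining minimax duality with a bound on information gain follows Russo and Van Roy (2016) and Bubeck et al. (2015). Proving a martingale inequality through a special function is the method of Burkholder (1984). The curvature estimate in Appendix B is a self-concordance argument (Nesterov and Nemirovskii, 1994). The lower bound in Theorem 1 uses the cumulative sum statistic of Page (1954), and Appendix E builds on the stationary-norm argument of Tsitsiklis and Van Roy (1997).

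## 7 CONCLUSION

Without coverage, off-policy data may say nothing about state values and still determine advantages up to about $2s/\varpi$ times the prior uncertainty in the values. Accuracies above this level have a polynomial, horizon-free cost, while accuracies below it have an exponential cost.

Two questions remain open. We have located the threshold only up to a factor $1+O(\sqrt s)$, so its exact value for fixed $s$ is unknown. We also do not know a computationally efficient estimator that attains the optimal constant.

### References

- Amortila, P., Huang, A., Krishnamurthy, A., and Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Azar, M. G., Gómez, V., and Kappen, H. J. (2012). Dynamic policy programming. *JMLR*.
- Baird, L. C. (1999). *Reinforcement Learning Through Gradient Descent*. PhD thesis, Carnegie Mellon University.
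- Bellemare, M. G., Ostrovski, G., Guez, A., Thomas, P. S., and Munos, R. (2016). Increasing the action gap: New operators for reinforcement learning. *AAAI*.
- Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*.
- Cheikhi, D. and Russo, D. (2023). On the statistical benefits of temporal difference learning. *ICML*.
- Kozuno, T., Han, D., and Doya, K. (2019). Gap-increasing policy evaluation for efficient and noise-tolerant reinforcement learning. arXiv:1906.07586.
- Li, L., Munos, R., and Szepesvári, C. (2015). Toward minimax off-policy value estimation. *AISTATS*.
- Liu, R. and Olshevsky, A. (2021). Temporal difference learning as gradient splitting. *ICML*.
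- Munos, R., Stepleton, T., Harutyunyan, A., and Bellemare, M. G. (2016). Safe and efficient off-policy reinforcement learning. *NeurIPS*.
- Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
- Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
- Page, E. S. (1954). Continuous inspection schemes. *Biometrika*.
- Pan, H.-R., Gürtler, N., Neitz, A., and Schölkopf, B. (2022). Direct advantage estimation. *NeurIPS*.
- Pan, H.-R. and Schölkopf, B. (2024). Skill or luck? Return decomposition via advantage functions. *ICLR*.
- Rowland, M., Dabney, W., and Munos, R. (2020). Adaptive trade-offs in off-policy learning. *AISTATS*.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*.
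- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.
- Wang, R., Foster, D. P., and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.

## A Reduction to a Prior and Notation for the Proofs

Fix a problem. There are finitely many histories of length at most $N$. Estimators with values in $[-Q_{max}-1,Q_{max}+1]$ therefore form a compact convex set, on which the excess risk in each MDP is continuous and convex.

We use the minimax theorem in the following form (Sion, 1958). For finitely many continuous convex functions $g_M$ on a compact convex set,

$$\min_z\max_Mg_M(z)=\max_\lambda\min_z\sum_M\lambda(M)g_M(z),$$

where $\lambda$ ranges over probability vectors.

Suppose that every finitely supported prior on admissible MDPs admits an estimator with expected excess risk at most $c$. Then every finite family of MDPs admits an estimator with excess risk at most $c$ in each of them. By the finite intersection property, one estimator achieves this in all admissible MDPs. **It thus suffices to prove upper bounds uniformly over finitely supported priors.**

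Draw the MDP $M$ from such a prior. Let $F\in\mathcal F$ be a minimizer of $L(f)$ in $M$, chosen as a function of $M$. For the analysis, continue the trajectory indefinitely, using $\mu=\pi$ from time $N$ on. In Appendices A and C, expectations include the prior. Note that $a_t$ is independent of $M$ given $h_t$.

Let $p_t(f)=\mathbb P(F=f\mid h_t)$, and write $p_tg=\sum_fp_t(f)g(f)$. On the support of $p_t$, define

$$\bar V_t(f)=\mathbb E[V^\pi(x_t)\mid h_t,F=f],\qquad\bar A_{t,a}(f)=\mathbb E[A^\pi(x_t,a)\mid h_t,F=f].$$

In the Euclidean space $L^2(p_t)$, put

$$e_t=\bar V_t-p_t\bar V_t,\qquad u_{t,a}=\bar A_{t,a}-p_t\bar A_{t,a},\qquad Z_t=|e_t|,\qquad S_t=|e_t+u_{t,a_t}|.$$

Admissibility gives $Z_t\le1$. Since $\pi A^\pi=0$ in every MDP,

$$\sum_a\pi(a|x_t)u_{t,a}=0.\tag{2}$$

We use the posterior mean $\widehat A_t(a)=p_t\bar A_{t,a}$. By orthogonality of conditional expectations,

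$$\mathbb E\big(\widehat A_t(a_t)-A^\pi(x_t,a_t)\big)^2=\mathbb E|u_{t,a_t}|^2+\mathbb E\big(\bar A_{t,a_t}(F)-A^\pi(x_t,a_t)\big)^2 .$$

The last term is at most $\mathbb E(F(x_t,a_t)-A^\pi(x_t,a_t))^2$, because $\bar A_{t,a_t}(F)$ is the best predictor given $(h_t,a_t,F)$. Hence the expected excess risk is at most

$$\frac1N\sum_{t<N}\mathbb E|u_{t,a_t}|^2.\tag{3}$$

For state values, $F$ is the best value predictor in $\mathcal F$ and all other definitions are unchanged. The same argument bounds the expected excess risk of $p_t\bar V_t$ by $N^{-1}\sum_{t<N}\mathbb EZ_t^2$.

## B Proof of Lemma 5

It suffices to treat $R=\theta$. Indeed, if $U$ works in that case, then $k^{-2}U(k\,\cdot)$ with $k=\theta/R$ works in general.

Define an even function $U$ on $\mathbb R$ by

$$U(0)=U'(0)=0,\qquad U''(z)=2\beta\sec^2(\min\{|z|,\theta\}).$$

It is convex, and $0\le U'(z)\le2\Gamma z$ for $z\ge0$. Let $\psi(z)=U(z)-z^2$, and write $\psi''=2m^2$ with $m>0$. For $|z|\le\theta$,

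$$m(z)^2=\beta\sec^2z-1\ge\max\{\beta\tan^2z,\ (\beta-1)\sec^2z\}.\tag{4}$$

Outside this interval $m$ is constant. In particular, $\psi$ is even and convex.

*Reduction to one dimension.* Let $z=|e|$. Choose a unit vector $n$ with $e=zn$, and put $\delta_a=\langle n,u_a\rangle$. Since $|e+u_a|\ge|z+\delta_a|$,

$$U(|e+u_a|)\ge z^2+2z\delta_a+|u_a|^2+\psi(z+\delta_a)=U(z)+|u_a|^2+U'(z)\delta_a+B(\delta_a),$$

where $B(\delta):=\psi(z+\delta)-\psi(z)-\psi'(z)\delta$. Moreover,

$$\sum_a\mu(a)\delta_a=\sum_a(\mu(a)-\pi(a))\delta_a\ge-s\sum_a\mu(a)|\delta_a|.$$

It therefore remains to prove, for every real $\delta$, that

$$sU'(z)|\delta|-B(\delta)\le\begin{cases}s^2\beta^2&\text{if }z\le\theta,\\ \Gamma^2z^2&\text{if }z>\theta.\end{cases}\tag{5}$$

*The case $z>\theta$.* We have $B(\delta)\ge(\beta-1)\delta^2$ and $U'(z)\le2\Gamma z$. Maximizing over $\delta$ bounds the left side by $s^2\Gamma^2z^2/(\beta-1)$. This is at most $\Gamma^2z^2$, because $\beta-1\ge\sqrt s$.

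*The case $z\le\theta$.* By (4), on $(-\theta,\theta)$,

$$|(1/m)'|=\frac{\beta\,|\tan|\,\sec^2}{m^3}\le c:=\frac{\sqrt\beta}{\beta-1}.$$

Thus $1/m$ is $c$-Lipschitz on $\mathbb R$. With $m_0=m(z)$, it follows that $m(z\pm v)\ge m_0/(1+cm_0v)$ for $v\ge0$. Integrating $\psi''=2m^2$ twice gives

$$B(\delta)\ge\int_0^{|\delta|}\frac{2m_0^2v}{1+cm_0v}\,dv=\int_0^{m_0|\delta|}\frac{2x}{1+cx}\,dx.$$

Also, (4) gives $sU'(z)=2s\beta\tan z\le2bm_0$ with $b:=s\sqrt\beta$. The left side of (5) is therefore at most

$$2\int_0^\infty\Big(b-\frac{x}{1+cx}\Big)_+dx .$$

Now $bc=s\beta/(\beta-1)=\sqrt s<1$. The integrand equals $b$ at zero, is convex, and vanishes from $x=b/(1-\sqrt s)=b\beta$ on. The expression is thus at most $b^2\beta=s^2\beta^2$. $\square$

## C Proofs of the Upper Bounds

The first lemma is a Bellman inequality for posterior uncertainty. Define

$$\kappa_t:=\mathbb E\big[\|\sqrt{p_{t+1}}-\sqrt{p_t}\|_2\ \big|\ h_t,a_t\big].$$

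**Lemma 7.** *We have $\sum_{t\ge0}\mathbb E\kappa_t^2\le d$ and*

$$S_t^2\le\gamma S_t\,\mathbb E[Z_{t+1}\mid h_t,a_t]+6Q_{max}^2\kappa_t .\tag{6}$$

*Proof.* The squared Hellinger distance is at most the KL divergence, so $\mathbb E\kappa_t^2\le\mathbb E\,\mathrm{KL}(p_{t+1}\|p_t)$. Since $p_t$ is a martingale, the right side is the expected decrease in entropy from $p_t$ to $p_{t+1}$. These decreases sum to at most $\log|\mathcal F|\le d$.

Let $q=\bar V_t+\bar A_{t,a_t}$. The Bellman equation in $M$ and the tower property give

$$q(F)=\mathbb E[Q^\pi(x_t,a_t)\mid h_t,a_t,F]=\mathbb E[r_t+\gamma\bar V_{t+1}(F)\mid h_t,a_t,F].$$

Let $w=q-p_tq=e_t+u_{t,a_t}$. Then $\|w\|_\infty\le2Q_{max}$ and

$$S_t^2=p_t(wq)=\mathbb E\big[w(F)\big(r_t+\gamma\bar V_{t+1}(F)\big)\mid h_t,a_t\big].$$

Conditionally on $h_{t+1}$, the mean of the quantity in brackets is

$$\gamma\,p_{t+1}(we_{t+1})+(p_{t+1}w)\big(r_t+\gamma p_{t+1}\bar V_{t+1}\big)\le\gamma\|w\sqrt{p_{t+1}}\|_2\,Z_{t+1}+Q_{max}|p_{t+1}w|.$$

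Write $\eta=\|\sqrt{p_{t+1}}-\sqrt{p_t}\|_2$. The triangle inequality gives $\|w\sqrt{p_{t+1}}\|_2\le S_t+2Q_{max}\eta$. Since $p_tw=0$, we also have

$$|p_{t+1}w|\le2Q_{max}\|p_{t+1}-p_t\|_1\le4Q_{max}\eta.$$

Substituting these bounds and using $Z_{t+1}\le1\le Q_{max}$ proves (6). $\square$

**Lemma 8.** *For $\theta$, $R$ and $\Gamma$ as in Lemma 5,*

$$\frac1N\sum_{t<N}\mathbb E|u_{t,a_t}|^2\le\Big(\frac{s\beta R}{\theta}\Big)^2+\frac{\Gamma^2}N\sum_{t<N}\mathbb P(Z_t>R)+13\,\Gamma Q_{max}^2\sqrt{\frac dN}.$$

*Proof.* Applying $xy\le(x^2+y^2)/2$ in (6) gives

$$S_t^2\le\big(\mathbb E[Z_{t+1}\mid h_t,a_t]\big)^2+12Q_{max}^2\kappa_t .$$

The function $x\mapsto U(\sqrt x)$ is nondecreasing and $\Gamma$-Lipschitz, and $U$ is convex. Hence

$$\mathbb EU(S_t)\le\mathbb EU(Z_{t+1})+12\Gamma Q_{max}^2\,\mathbb E\kappa_t .$$

By (1) and (2), Lemma 5 applies in $L^2(p_t)$ conditionally on $h_t$. Together with $Z_t\le1$, it yields

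$$\mathbb E|u_{t,a_t}|^2\le\mathbb EU(Z_{t+1})-\mathbb EU(Z_t)+\Big(\frac{s\beta R}\theta\Big)^2+\Gamma^2\,\mathbb P(Z_t>R)+12\Gamma Q_{max}^2\,\mathbb E\kappa_t .$$

Sum over $t<N$. The claim follows from $0\le U(Z_t)\le\Gamma$, $\sum_{t<N}\mathbb E\kappa_t\le\sqrt{Nd}$ and $1/N\le\sqrt{d/N}$. $\square$

*Proof of Theorem 2.* Take $R=1$ and $\theta=(1-\xi)\varpi/2$. Then $\mathbb P(Z_t>R)=0$. Also, $\cos\theta=\sin(\xi\varpi/2)\ge\xi$, so $\Gamma\le\beta/\xi^2$. Combine Lemma 8 with (3). $\square$

With exponentially many samples, a smaller radius $R$ can be used.

**Lemma 9.** *Let $R>e^{-\ell/D_s}$. In the long-horizon limit at rate $\ell$, we have $N^{-1}\sum_{t<N}\mathbb P(Z_t>R)\to0$, uniformly over problems and priors.*

*Proof.* The case $\ell=0$ follows from $Z_t\le1$. Otherwise choose $\ell'\in(0,\ell)$ with $e^{-\ell'/D_s}<R$, and set

$$T=\lfloor\ell'H/D_s\rfloor,\qquad\Lambda=\exp(TD_s+T^{2/3}).$$

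By (2) and the triangle inequality, $Z_t\le\mathbb E[\rho_tS_t\mid h_t]$. Either $S_t\le T^{-2}$, or we can divide (6) by $S_t>T^{-2}$. In both cases $S_t\le\gamma\mathbb E[Z_{t+1}\mid h_t,a_t]+T^{-2}+6Q_{max}^2T^2\kappa_t$. Thus

$$Z_t\le\mathbb E\big[\rho_t\big(\gamma Z_{t+1}+T^{-2}+6Q_{max}^2T^2\kappa_t\big)\mid h_t\big].\tag{7}$$

Fix $t$. Let $W_k=\rho_t\cdots\rho_{t+k-1}$, which is a martingale with $W_0=1$. Let $\tau$ be the smaller of $T$ and the first $k$ with $W_k>\Lambda$. Iterating (7) up to $\tau$ gives

$$Z_t\le\gamma^T+\mathbb E[W_\tau\mathbf 1\{\tau<T\}\mid h_t]+\frac1T+6Q_{max}^2T^2\sum_{k<T}\mathbb E[\mathbf 1\{k<\tau\}W_{k+1}\kappa_{t+k}\mid h_t].$$

The second term is the probability of $\{\tau<T\}$ when actions from time $t$ on are drawn from $\pi$. Under that law, the increments of $\log W_k$ have conditional mean at most $D_s$ and absolute value at most $|\log(1-s)|$. Kolmogorov's maximal inequality for martingales bounds this probability by $T^{-1/3}\log^2(1-s)$.

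On $\{k<\tau\}$ we have $W_{k+1}\le2\Lambda$, and so $\mathbb E[\mathbf 1\{k<\tau\}W_{k+1}^2]\le2\Lambda$. By Cauchy–Schwarz, the $k$th summand has expectation at most $(2\Lambda\,\mathbb E\kappa_{t+k}^2)^{1/2}$. Averaging over $t$ and using Lemma 7, we obtain

$$\frac1N\sum_{t<N}\mathbb E(Z_t-\gamma^T)_+\le\frac{\log^2(1-s)}{T^{1/3}}+\frac1T+6Q_{max}^2T^3\sqrt{\frac{2\Lambda d}N}.$$

The right side tends to zero, since $\Lambda/N=e^{-(\ell-\ell')H+o(H)}$. Finally, $\gamma^T\to e^{-\ell'/D_s}<R$, and Markov's inequality finishes the proof. $\square$

*Proof of the upper bounds in Theorems 1 and 4.* Fix $R>e^{-\ell/D_s}$. Since $\mathbb EZ_t^2\le R^2+\mathbb P(Z_t>R)$, Lemma 9 gives $\limsup\mathcal E_V\le R$. Lemmas 8 and 9 give $\limsup\mathcal E_A\le s\beta R/\theta$ for every $\theta\in(0,\varpi/2)$. Let $R\downarrow e^{-\ell/D_s}$ and $\theta\uparrow\varpi/2$. $\square$

## D Proofs of the Lower Bounds

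In this appendix, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line.

### D.1 A Pair of Tree MDPs

Let $\mathcal A=\{-1,1\}$, let $\mu$ be uniform, and let $\pi(a)=(1+sa)/2$. Then $\rho_t=1+sa_t$. Under $\pi$, the variables $\log\rho_t$ are independent with mean $D_s$.

States are finite action sequences. The initial state is the empty sequence, and taking an action appends it. Suppose that we are given functions $y\ge0$ and $g\in[-1,1]$ on sequences, such that $y_t=y(a_0,\ldots,a_{t-1})$ satisfies

$$y_0=0,\qquad\mathbb E^\mu[e^{y_{t+1}}\mid a_0,\ldots,a_{t-1}]\le e^{y_t}+C.\tag{8}$$

Stop a sequence as soon as $y\ge\log(NH)$ or its length is $N+\lceil H^2\rceil$. This defines a finite tree, whose leaves we make absorbing.

For $\omega=\pm1$, let the reward be $\omega(1-\gamma)g(x)$ at a leaf $x$, and zero elsewhere. Then

$$V^\pi(x)=\omega\,\mathbb E^\pi_x[\gamma^\tau g(x_\tau)],\tag{9}$$

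where $\tau$ is the number of steps from $x$ to a leaf. Both MDPs are admissible. Let $\mathcal F$ consist of the two possible target functions.

Let $E$ be the event that no leaf is reached by time $N$. Optional stopping in (8) gives

$$\mathbb P^\mu(E^c)\le\frac{1+CN}{NH}\to0.$$

On $E$, the whole trajectory is the same for both signs. The target at time $t$ has the form $\omega Y_t$, and the average of $(z-Y_t)^2$ and $(z+Y_t)^2$ is at least $Y_t^2$. Every estimator therefore has, in one of the two MDPs, risk at least

$$\frac1N\sum_{t<N}\mathbb E^\mu[\mathbf 1_EY_t^2].\tag{10}$$

### D.2 Lower Bound in Theorem 1

Take $g=1$ and $y_{t+1}=(y_t+\log\rho_t)_+$. Then (8) holds with $C=1$.

Starting from any node, $y$ is at least the sum of the subsequent values of $\log\rho$. By the law of large numbers, $\tau\le(\ell/D_s+o(1))H$ with $\pi$-probability $1-o(1)$, uniformly over nodes. By (9), $|V^\pi|\ge e^{-\ell/D_s}-o(1)$ everywhere. The claim follows from (10). $\square$

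### D.3 Lower Bound in Theorem 4

Let $s$ be smaller than a suitable absolute constant. Attach an angle to each action sequence by

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+b_t,\qquad b_t=k(\theta_t)\,\zeta_t,\qquad\zeta_t=1-1/\rho_t.$$

Here $k(\theta)$ is $\cot\theta$ clipped to $[-s^{-1/2},s^{-1/2}]$, with $k(0)=s^{-1/2}$. We have $s/2\le|\zeta_t|\le2s$ and $|b_t|\le2\sqrt s$. Since $\mathbb E^\pi\zeta_t=0$, the angle is a martingale under $\pi$.

Put $c_t=k(\theta_t)\tan\theta_t\in[0,1]$. The addition formula gives

$$\frac{\cos\theta_{t+1}}{\cos\theta_t}=\cos b_t\,\Big(1-c_t\zeta_t\frac{\tan b_t}{b_t}\Big)>0.\tag{11}$$

By induction, $|\theta_t|<\varpi/2$ for all $t$. We use the construction of Appendix D.1 with

$$y=-\log\cos\theta,\qquad g=2\theta/\varpi .$$

Steps 1 and 2 concern the process before it is stopped at the leaves.

**Step 1: the increments of $y$.** Taking logarithms in (11) and using $b_t^2\le4s$ gives

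$$y_{t+1}-y_t=-\log(1-c_t\zeta_t)+\big(\tfrac12+O(s)\big)b_t^2 .\tag{12}$$

If no clipping occurs, then $c_t=1$ and the first term equals $\log\rho_t$. If clipping occurs, then $b_t^2\ge s/4$, while the first term and $\log\rho_t$ are both $O(s)$. In either case,

$$|y_{t+1}-y_t-\log\rho_t|\le Cb_t^2.\tag{13}$$

It follows that the conditional $\mu$-mean of $e^{y_{t+1}}$ is at most $e^{y_t}(1+Cs^2k(\theta_t)^2)$. Considering $|\theta|\le\varpi/4$ and $|\theta|>\varpi/4$ separately shows that $s^2k(\theta)^2\sec\theta\le2$. This proves (8).

**Step 2: the angle keeps moving under $\mu$.** Without clipping, the first term of (12) has conditional $\mu$-mean

$$\tfrac12\log(1-s^2)\le-s^2/2.$$

With clipping, convexity in $c_t$ bounds that term by $c_t\log\rho_t$, whose mean is nonpositive. In that case we also have $0\le2sb_t^2-s^2/2$. Combining the two cases,

$$\mathbb E^\mu[y_{t+1}-y_t]\le\big(\tfrac12+Cs\big)\mathbb E^\mu b_t^2-\frac{s^2}2 .$$

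Since $y_N\ge0=y_0$, summation gives an absolute constant $C_0$ such that

$$\frac1N\sum_{t<N}\mathbb E^\mu b_t^2\ge s^2(1-C_0s)^2.\tag{14}$$

**Step 3: the value function.** Fix $\bar y>0$. Start at a node $x$ of depth at most $N$ with $y(x)\le\bar y$, and follow $\pi$, counting time from $x$. The angle is a bounded martingale, so $\mathbb E^\pi\sum_{j\ge0}b_j^2\le\varpi^2/4$.

Combine this with (13) and Kolmogorov's inequality for the sums of $\log\rho_j$. For every fixed $c>0$, the unstopped process satisfies

$$\frac1H\max_{j\le cH}|y_j-jD_s|\to0$$

in probability, uniformly over such starting nodes. Because $\log(NH)/H\to\ell$ and the depth limit is at least $H^2$ steps away, we obtain $\tau/H\to\ell/D_s$. Hence $\gamma^\tau\to e^{-\ell/D_s}$, again uniformly in probability.

Optional stopping gives $\mathbb E^\pi_x\theta_\tau=\theta(x)$. By (9),

$$V^\pi(x)=\omega\,\frac2\varpi\,e^{-\ell/D_s}\,\theta(x)+o(1),\tag{15}$$

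uniformly over these nodes.

**Step 4: the advantages.** On $E$, rewards vanish and transitions are deterministic. Therefore $A^\pi(x_t,a_t)=\gamma V^\pi(x_{t+1})-V^\pi(x_t)$.

The increments of $y$ are bounded, so (15) applies to both $x_t$ and $x_{t+1}$ whenever $y_t\le\bar y$. On $E\cap\{y_t\le\bar y\}$, we thus have

$$Y_t=\frac2\varpi\,e^{-\ell/D_s}\,b_t+o(1).$$

On $\{y_t>\bar y\}$, we have $b_t^2\le\cot^2\theta_t\le1/(e^{2\bar y}-1)$. Since $b_t$ is bounded and $\mathbb P^\mu(E^c)\to0$, (10) and (14) give

$$\liminf\mathcal E_A^2\ge\frac4{\varpi^2}\,e^{-2\ell/D_s}\Big(s^2(1-C_0s)^2-\frac1{e^{2\bar y}-1}\Big).$$

Let $\bar y\to\infty$. $\square$

### D.4 Proof of Proposition 3

Let $m=\lceil8\sqrt{N/d}\rceil$, so that $8\le m\le9\sqrt{N/d}\le H$. Let $\pi=\mu$ be uniform on $\{-1,1\}$, and draw $\omega\in\{-1,1\}^d$ uniformly.

Time is divided into episodes of length $m$, whose contexts $z$ cycle through $1,\ldots,d$. The state records the context, the position in the episode, and the episode's first action $a$ once it is taken. The first reward of an episode is zero. The other $m-1$ rewards are independent signs with mean $\omega_za/m$.

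The value is zero at the start of each episode and at most one in absolute value elsewhere, so the MDP is admissible. The advantage of the first action is $c\,\omega_za$, where

$$c=\frac1m\sum_{j=1}^{m-1}\gamma^j\ge\frac1{2e}.$$

Let $\mathcal F$ consist of the $2^d$ advantage functions.

Each context occupies at most $N/d+m$ steps. The two trajectory laws obtained by flipping $\omega_z$ therefore have KL divergence at most $3(N/d+m)/m^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Any prediction at the start of an episode thus has mean squared error at least $c^2/2$, averaged over $\omega$.

At least $N/m$ steps start an episode. The average risk is therefore at least $c^2/(2m)\ge\frac1{600}\sqrt{d/N}$. $\square$

## E Proof of Theorem 6

All norms and inner products are those of $\|\cdot\|_\nu$. Let $q_0=\Psi_0$ and $q_{k+1}=\Pi T^\pi\Psi_k+n_k$. Since $\pi\Phi_k=0$, we have $\pi\Psi_k=\pi q_k$, and hence $T^\pi\Psi_k=T^\pi q_k$. By induction,

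$$\Phi_K=\sum_{k=1}^K\alpha^{K-k}(q_k-\pi q_k).$$

Decompose $q_k-Q^\pi=v_k+u_k$, where $v_k=\pi q_k-V^\pi$ and $u_k=q_k-\pi q_k-A^\pi$. Put $b=1-2s^2=1/\alpha$.

Because $\pi u_k=0$, assumption (1) gives $|\langle v_k,u_k\rangle|\le s\|v_k\|\|u_k\|$. Consequently,

$$\|q_k-Q^\pi\|^2\ge b\|v_k\|^2+\tfrac12\|u_k\|^2.\tag{16}$$

For any function $h$, convexity of $\mathcal C$ gives $\langle h-\Pi h,\Pi h-\Pi Q^\pi\rangle\ge0$. Therefore

$$\begin{aligned}\|h-Q^\pi\|^2&\ge\|h-\Pi h\|^2+2\langle h-\Pi h,\Pi Q^\pi-Q^\pi\rangle+\|\Pi h-Q^\pi\|^2\\&\ge\|\Pi h-Q^\pi\|^2-\|Q^\pi-\Pi Q^\pi\|^2 .\end{aligned}$$

Take $h=T^\pi q_k$. Jensen's inequality and stationarity of $\nu$ give $\|h-Q^\pi\|\le\gamma\|v_k\|\le\|v_k\|$. Adding the noise and applying (16) to $q_{k+1}$, we obtain

$$b\,\mathbb E\|v_{k+1}\|^2+\tfrac12\mathbb E\|u_{k+1}\|^2\le\mathbb E\|v_k\|^2+\|Q^\pi-\Pi Q^\pi\|^2+\sigma^2 .$$

Multiply by $b^k$ and sum over $k<K$. The terms in $v_k$ telescope. The error $\Phi_K/\Sigma_K-A^\pi$ is the average of $u_1,\ldots,u_K$ with weights proportional to $1,b,\ldots,b^{K-1}$. By convexity,

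$$\mathbb E\Big\|\frac{\Phi_K}{\Sigma_K}-A^\pi\Big\|^2\le\frac{2\|v_0\|^2}{\sum_{k<K}b^k}+2\|Q^\pi-\Pi Q^\pi\|^2+2\sigma^2 .$$

Finally,

$$\frac1{\sum_{k<K}b^k}=1-b+\frac{b^K}{\sum_{k<K}b^k}\le2s^2+\frac1K,$$

which proves the theorem. $\square$
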